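\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=magenta,citecolor=teal]{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\prop}{\mathsf{prop}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sharp Thresholds for Hypothesis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
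\maketitle

\begin{abstract}
In {\em Hypothesis Selection}, a learner knows $n$ distributions, receives samples from an unknown distribution $p$, and must find, with probability $1-\delta$, a distribution within total variation distance $\alpha\cdot\opt+\eps$ of $p$. Here $\opt$ is the distance from $p$ to the nearest known distribution. Bousquet, Braverman, Efremenko, Kol, and Moran ({\it FOCS '21}) attained the best possible factor, $\alpha=2$, with $\tilde O(\log n/\eps^2)$ samples, and two recent works lowered this to $O(\log(n/\delta)/\eps^2)$.

We determine how much further the sample size can drop. As $n\to\infty$ and $\eps\to0$, uniformly in $\delta\le1/3$, the sample complexity of $2$-approximation is
\[
(1+o(1))\cdot\frac{\bigl(\sqrt{\ln n}+\sqrt{\ln(1/\delta)}\bigr)^2}{2\eps^2}.
\]
The upper bound holds for all parameters without the $o(1)$ term. The lower bound holds even when $\opt=0$, so the best agnostic guarantee costs no more than realizable learning. We also find the sharp threshold when $\eps$ is not small.

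We then solve the small-$\eps$ problem for {\em proper} learners, whose best factor is $3$. Their sample complexity is asymptotically {\em twice} the above when $\delta\ge1/n$. At $\delta=1/n$ it changes form and becomes $2\ln(n/\delta)/\eps^2$. At constant confidence, our proper learner uses at most half of the samples required by the classical estimator of Yatracos, and our improper learner uses at most a quarter.
\end{abstract}

\newpage

\section{Introduction}

{\em Hypothesis selection} is the task of estimating a distribution with the help of a finite list of guesses. The learner is given a class $\Q=\{q_1,\ldots,q_n\}$ of distributions over a domain $\X$, together with $m$ independent samples from an arbitrary target $p$. With probability at least $1-\delta$, its output $q$ should satisfy
\begin{equation}\label{eq:goal}
\tv(p,q)\le\alpha\cdot\opt+\eps,\qquad\text{where }\ \opt=\min_i\tv(p,q_i).
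\end{equation}
The sample size may not depend on $\X$. The learner is {\em proper} if it always outputs a member of $\Q$, and the problem is {\em realizable} if $p\in\Q$.

Yatracos~\cite{Yat85,DL01} gave a proper learner with $\alpha=3$ and $m=O(\log(n/\delta)/\eps^2)$. Bousquet, Kane, and Moran~\cite{BKM19} showed that proper learners cannot have a smaller factor, while improper ones can reach $\alpha=2$, which is optimal by~\cite{CDSS14}. Their sample size was polynomial in $n$. Bousquet, Braverman, Efremenko, Kol, and Moran~\cite{BBEKM21} brought it down to $\tilde O(\log n/\eps^2)$ for constant $\delta$. Recently, Kale, Shaeiri, and Talwar~\cite{KST26} and, independently, Aamand et al.~\cite{AAC+26} obtained $\alpha=2$ with $O(\log(n/\delta)/\eps^2)$ samples, which is the right order of magnitude.

\paragraph{Which guarantee is the expensive one?}
Realizable learning, proper $3$-approximation, and improper $2$-approximation now have the same sample complexity up to constant factors. These bounds therefore cannot rank the three tasks. They do not tell us whether a learner pays for handling targets outside $\Q$, whether it pays for lowering the factor from $3$ to $2$, or whether it pays for being proper. Nor do they tell us whether Yatracos's estimator, the benchmark of this line of work, makes the best use of its samples. We answer all four questions by finding the leading term of each sample complexity.

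\subsection{Our Results}

Throughout, $n\ge2$ and $\delta\in(0,1)$, and we write
\[
L=\ln n,\qquad M=\ln(1/\delta).
\]
Let $\eps_\alpha(n,m,\delta)$ be the infimum of all $\eps$ for which every class of at most $n$ distributions has a (possibly randomized) learner satisfying~\eqref{eq:goal} with $m$ samples. Define $\eps^\prop_\alpha(n,m,\delta)$ in the same way for proper learners. With $\kl$ denoting the Kullback--Leibler divergence between two coins, let
\begin{equation}\label{eq:E}
\cE(R,E)=\max\bigl\{\,y-x\ :\ x,y,z\in[0,1],\ \ \kl(z,x)\le R,\ \ \kl(z,y)\le E\,\bigr\}.
\end{equation}

\begin{theorem}[General learners]\label{thm:improper}
For every $\alpha\ge2$,
\[
(1-o(1))\cdot\cE\Bigl(\frac Lm,\frac Mm\Bigr)\ \le\ \eps_\alpha(n,m,\delta)\ \le\ \cE\Bigl(\frac Lm,\frac Mm\Bigr).
\]
The upper bound holds for all $n,m,\delta$. In the lower bound, $o(1)$ tends to $0$ as $n\to\infty$, uniformly over $m\ge1$ and $\delta\le1/3$.
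\end{theorem}

For $R,E>0$, Pinsker's inequality (which is strict for distinct coins) gives $\cE(R,E)<\sqrt{R/2}+\sqrt{E/2}$. Taking $z=1/2$ shows that the ratio of the two sides tends to $1$ as $R,E\to0$. Hence any
\[
m\ \ge\ \frac{(\sqrt L+\sqrt M)^2}{2\eps^2}
\]
suffices for a $2$-approximation, and this is tight up to a factor $1+o(1)$ as $n\to\infty$ and $\eps\to0$. For fixed $\eps\in(0,1)$ and fixed $\delta\le1/3$, the sample complexity is $(1+o(1))\ln n/\min_x\kl(x+\eps,x)$.

For proper learners the answer is larger, and it has two regimes. Let
\[
\Lambda=\Lambda(L,M)=
\begin{cases}
(\sqrt L+\sqrt M)^2 & \text{if } M\le L,\\
2(L+M) & \text{if } M> L.
\end{cases}
\]

\begin{theorem}[Proper learners]\label{thm:proper}
For every $\alpha\ge3$,
\[
(1-o(1))\sqrt{\frac\Lambda m}\ \le\ \eps^\prop_\alpha(n,m,\delta)\ \le\ \sqrt{\frac\Lambda m}+\frac{12\Lambda}{m}.
\]
The upper bound holds for all $n,m,\delta$. In the lower bound, $o(1)$ tends to $0$ as $n\to\infty$ and $m/\Lambda\to\infty$, uniformly over $\delta\le1/3$.
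\end{theorem}

Thus the proper sample complexity is $(1+o(1))\Lambda/\eps^2$. Properness multiplies the sample size by $2$ throughout the range $1/n\le\delta\le1/3$, and by a factor that grows from $2$ to $4$ as $\delta$ decreases further. The learners in both theorems are deterministic. Both lower bounds use only targets $p\in\Q$, so the agnostic and realizable thresholds coincide in each case.

A third constant appears if the proper learner is judged by its average error. Let $\eps^\avg_\alpha(n,m)$ be defined like $\eps^\prop_\alpha$, with the requirement $\Ex[\tv(p,q)]\le\alpha\cdot\opt+\eps$.

\begin{theorem}[Proper learners, expected error]\label{thm:avg}
For every $\alpha\ge3$,
\[
(1-o(1))\sqrt{\frac{2L}{3m}}\ \le\ \eps^\avg_\alpha(n,m)\ \le\ \sqrt{\frac{2L}{3m}}.
\]
The upper bound holds for all $n,m$, and $o(1)$ tends to $0$ as $n\to\infty$ and $m/L\to\infty$.
\end{theorem}

Finally, Proposition~\ref{prop:yatracos} shows that Yatracos's estimator reaches none of these thresholds. For constant $\delta\le1/3$, the coefficients of $\ln n/\eps^2$ in the sample complexity are as follows.

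\begin{center}
\begin{tabular}{lcc}
\hline
Learner & Factor $\alpha$ & Coefficient\\
\hline
Best learner & $2$ & $1/2$\\
Best proper learner, expected error & $3$ & $2/3$\\
Best proper learner & $3$ & $1$\\
Yatracos's estimator & $3$ & at least $2$\\
\hline
\end{tabular}
\end{center}

\subsection{Our Technique}

The lower bounds plant a bias in one of many coordinates. With probability about $\delta$ the sample understates this bias, and the planted coordinate is then lost among the random fluctuations of the others. For proper learners we arrange the hypotheses in two groups, so that guessing the wrong group is as costly as possible.

Matching these bounds requires learners that waste no constant factor. From~\cite{BBEKM21} we take two ideas: the tests are chosen by maximizing entropy, and only the estimate for the best hypothesis has to be accurate. As in~\cite{KST26}, each round consumes one sample. Our improper learner replaces the usual linear tests by likelihood ratios that come out of a convex program. Our proper learner keeps a {\em symmetric distribution over pairs} of hypotheses and maximizes a weighted sum of its marginal and conditional entropies. The symmetry saves the factor $2$ that is lost in the usual union bound.

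\subsection{Additional Discussion of the Model}

\paragraph{Computation.}
Our results concern samples only. In each round, the improper learner solves a convex program over a discretization of the domain, and the proper learners find a Brouwer fixed point. We make no claim about running time. Fast algorithms with sample complexity of the optimal order appear in~\cite{KST26,AAC+26,Zou26}.

\paragraph{What remains open.}
We determine the proper thresholds only as $\eps\to0$. Also, one may ask for $\tv(q,q_i)\le\tv(p,q_i)+\eps$ for all $i$ at once. Running our improper learner with $\delta/n$ in place of $\delta$ places the coefficient of this task between $1/2$ and $2$, and we do not know its value.

\subsection{Additional Related Work}

Randomized proper selection was studied in~\cite{MS08,AACS26}, where the object is the factor $\alpha$ rather than the additive term. In the realizable case, Barron's averaged Bayes predictor~\cite{Bar87} and Pinsker's inequality already give an improper learner with expected error $\sqrt{L/(2m)}$. The same expression is the sharp average regret for prediction with expert advice~\cite{CFH+97}. Theorem~\ref{thm:improper} shows that this value survives arbitrary misspecification with factor $2$, and gives its dependence on $\delta$.

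\paragraph{Information theory.}
The function $\cE(\cdot,0)$ is the optimal form of Pinsker's inequality~\cite{FHT03}. Our lower bounds combine the change of measure behind sphere-packing bounds with the truncated second moment method of channel resolvability~\cite{HV93}. The two-regime function $\Lambda$ is known from the error exponent of orthogonal signals in Gaussian noise~\cite{Gal68}. That result analyzes one particular code, whereas the upper bound of Theorem~\ref{thm:proper} has to handle every class and every target.

\paragraph{Testing and online learning.}
Deriving a test from the optimality conditions of an affinity maximization is a classical method for convex hypotheses; see~\cite{GJN15}. The distribution $\mu$ in our convex program is a constrained Augustin mean~\cite{Nak19}, and our weights resemble a tempered posterior~\cite{Zha06}. Weighted sums of conditional entropies serve as regularizers for sequential games~\cite{HGPS10}. We charge the predictable part of a loss in advance, as in optimistic and clairvoyant online learning~\cite{RS13,PSS22}.

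\section{Proof Overview}

This section is informal, and the proofs do not rely on it.

\subsection{One Biased Coin among Many}

Let each sample consist of $n$ coins of bias $x$, except that under $q_i$ the $i$-th coin has bias $y>x$. If $m\cdot\kl(z,y)<M$, then with probability more than $\delta$ this coin shows a frequency near $z$. If also $m\cdot\kl(z,x)<L$, then many ordinary coins show the same frequency. No distribution is much closer than $y-x$ to many of the $q_i$'s, so the learner errs by about $y-x$. Optimizing over $x,y,z$ gives $\cE$.

The upper bound mirrors these two constraints. In each round the learner produces a prediction $\mu$ and, for every $i$, a proxy $\theta_i$ for the target. Two different powers of $\theta_i/\mu$ are used. The first updates the weight of $i$, and the logarithms of these updates can add up to at most about $L$. The second appears only in the analysis. It yields a supermartingale, whose logarithm is at most $M$ with probability $1-\delta$. In a suitable combination of the two bounds the sample points cancel, and what remains bounds the distance from the average prediction to $q_i$.

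\subsection{Splitting the Noise of a Comparison}

A proper learner can work with the comparisons $g_{ij}(x)=\operatorname{sign}(q_i(x)-q_j(x))$. Each has variance at most $1$, so a union bound over the $n$ rivals of the best hypothesis gives error $\sqrt{2L/m}$.

To do better, draw a pair $(I,J)$ from a symmetric distribution, and score $i$ by the average comparison $\phi_i=\Ex[g_{IJ}\mid I=i]$. The variance of $g_{IJ}$ splits into a part $v$ explained by $I$ and a remainder of at most $1-v$. For two distant hypotheses to both score well, the sample has to mislead the learner in two ways. The hypotheses must beat the average hypothesis, which they can do by at most $\sqrt{2vL/m}$. They must also do better against their average rivals than against each other, which they can do by at most $\sqrt{2(1-v)L/m}$. The smaller of these two quantities never exceeds $\sqrt{L/m}$. Lemma~\ref{lem:key} is the rigorous form of this argument.

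\section{Preliminaries}

\subsection{Notation}

We write $\Delta(\X)$ for the distributions over a measurable space $\X$, and $\Delta_n$ for the distributions over $[n]$. The entropy $\bH$ and the divergence $\KL$ are in nats. A ratio $r/\nu$ of distributions denotes a density, and $q_i(x)$ denotes the density of $q_i$ with respect to a fixed measure dominating $\Q$. The samples are $X_1,\ldots,X_m$, and $i^\star$ is a fixed index with $\tv(p,q_{i^\star})=\opt$. Events about a learner may also depend on its internal randomness.

The function $\kl$ is jointly convex and lower semicontinuous. Hence the maximum in~\eqref{eq:E} is attained, and $\cE$ is concave and nondecreasing on $[0,\infty)^2$.

\subsection{Two Change-of-Measure Lemmas}

Fix $B\ge1$ and $\xi\in(0,1)$. There is a constant $C_B$ such that $f\ln^2f\le C_B(f\ln f-f+1)$ for all $f\in[0,B]$, because the ratio of the two functions extends continuously to this interval. So if $r/\nu\le B$, the variance of $\ln(r/\nu)$ under $r$ is at most $C_B\KL(r,\nu)$. By Chebyshev's inequality, for such $r,\nu$ and every $T>0$,
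\begin{equation}\label{eq:cheb}
m\cdot\KL(r,\nu)\le(1-\xi)T\quad\Longrightarrow\quad r^m\Bigl\{\frac{r^m}{\nu^m}>e^{(1-\xi/2)T}\Bigr\}\le\frac{4C_B}{\xi^2T}.
\end{equation}

\begin{lemma}\label{lem:transfer}
Suppose that $r/\nu\le B$, that $m\cdot\KL(r,\nu)\le(1-\xi)M$, and that $M$ is large enough in terms of $B$ and $\xi$. Then every event $A$ with $r^m(A)\ge1/3$ has $\nu^m(A)>e^{-M}=\delta$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:cheb} with $T=M$. For large $M$ the exceptional set has probability at most $1/6$, and so $\nu^m(A)\ge\frac16e^{-(1-\xi/2)M}>e^{-M}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $r_1,\ldots,r_N$ satisfy $r_i/\mu\le B$ and $m\cdot\KL(r_i,\mu)\le(1-\xi)\ln N$. Draw $i\in[N]$ uniformly and then $S\sim r_i^m$. The following hold as $N\to\infty$, at rates that depend only on $B$, $\xi$, and $K$.
\begin{enumerate}
\item A list of at most $K$ indices computed from $S$ contains $i$ with probability $o(1)$.
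\item Suppose that under $\mu$, conditioned on some statistic $\sigma(X)$, the variables $(r_i/\mu)(X)$ are independent and have mean $1$. Then the law of $S$ is within total variation distance $o(1)$ of $\mu^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_i=r_i^m/\mu^m$ and $Y_i'=Y_i\cdot1[Y_i\le N^{1-\xi/2}]$, and take all expectations under $\mu^m$. By~\eqref{eq:cheb} with $T=\ln N$, we have $\tau:=\max_i\Ex[Y_i-Y_i']=o(1)$. The list contains $i$ with probability at most
\[
\tau+\frac1N\sum_j\Ex\bigl[Y_j'\cdot1[j\text{ is listed}]\bigr]\le\tau+KN^{-\xi/2}.
\]

For the second item, let $\bar Y,\bar Y'$ be the averages over $i$, and let $G=(\sigma(X_t))_{t\le m}$. Given $G$, the $Y_i'$ are independent and $\bar Y$ has mean $1$. Also $\Ex[(Y_i')^2]\le N^{1-\xi/2}$. Therefore
\[
\Ex|\bar Y-1|\le\Ex[\bar Y-\bar Y']+\Ex\bigl|\bar Y'-\Ex[\bar Y'\mid G]\bigr|+\Ex\bigl[1-\Ex[\bar Y'\mid G]\bigr]\le2\tau+N^{-\xi/4}.
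\]
Since $\bar Y$ is the density of the law of $S$, the claim follows.
\end{proof}

\section{The Lower Bounds}

In this section $p\in\Q$, so $\opt=0$ and the value of $\alpha$ is irrelevant. We fix $\xi\in(0,1/4)$ and prove each bound up to a factor $1-O(\xi)$ once the parameters are large enough in terms of $\xi$. Since $\xi$ is arbitrary, this suffices.

When $\delta$ is not very small, we make no use of it. Accordingly, let
\[
M'=M\ \text{ if }M\ge\sqrt L,\qquad M'=0\ \text{ otherwise}.
\]

\subsection{General Learners}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:improper}]
Let $R=L/m$, $E=M/m$, and $E'=M'/m$. We first check that, for large $n$,
\begin{equation}\label{eq:dropM}
\cE(R,E')\ge(1-\xi)\,\cE(R,E).
\end{equation}
Only the case $E'=0$ needs proof, and there $E\le R/\sqrt L$. If $R\ge\ln(1/\xi)$, then $x=\xi$ and $y=z=1$ give $\cE(R,0)\ge1-\xi$, which is enough. Otherwise, the bound $\kl(z,\frac12)\le4(z-\frac12)^2$ gives
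\[
\cE(R,0)\ge\tfrac12\min\{1,\sqrt R\}\ge\tfrac12\sqrt{R/\ln(1/\xi)},
\]
while Pinsker's inequality gives $\cE(R,E)-\cE(R,0)\le\sqrt{E/2}\le L^{-1/4}\sqrt R$. This proves~\eqref{eq:dropM}.

\paragraph{The class.}
Take a maximizing triple for $\cE(R,E')$ and apply the map $t\mapsto(1-\xi)t+\xi/2$ to its entries. By the convexity of $\kl$, the resulting $x,y,z\in[\xi/2,1-\xi/2]$ satisfy
\[
y-x=(1-\xi)\,\cE(R,E'),\qquad m\cdot\kl(z,x)\le(1-\xi)L,\qquad m\cdot\kl(z,y)\le(1-\xi)M'.
\]
Let $\mu$ be the law of $\omega\in\{0,1\}^n$ with independent coordinates of mean $x$. Obtain $q_i$ from $\mu$ by changing the mean of $\omega_i$ to $y$, and $r_i$ by changing it to $z$. Both $r_i/\mu$ and $r_i/q_i$ are at most $B=2/\xi$.

\paragraph{An output is close to few hypotheses.}
Let $K=\lceil\xi^{-4}\rceil$, let $T\subseteq[n]$ have size $K$, and let $\bar\omega=\frac1K\sum_{i\in T}\omega_i$. For each $\omega$, by either lowering the ones or raising the zeros, we can choose numbers $F_i(\omega)\in[0,1]$ with
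\[
\frac1K\sum_{i\in T}F_i(\omega)=x,\qquad\frac1K\sum_{i\in T}|F_i(\omega)-\omega_i|=|\bar\omega-x|.
\]
Note that $|q_i/\mu-1|\le2(y-x)/\xi$ and $\Ex_\mu|\bar\omega-x|\le1/(2\sqrt K)$. Hence every distribution $q$ satisfies
\begin{align*}
\frac1K\sum_{i\in T}\tv(q,q_i)
&\ge\frac1K\sum_{i\in T}\bigl(\Ex_{q_i}F_i-\Ex_qF_i\bigr)
=\frac1K\sum_{i\in T}\bigl(\Ex_{q_i}F_i-\Ex_\mu F_i\bigr)\\
&\ge(y-x)-\frac{2(y-x)}\xi\,\Ex_\mu|\bar\omega-x|\ \ge\ (1-\xi)(y-x).
\end{align*}
So fewer than $K$ indices $i$ have $\tv(q,q_i)<(1-\xi)(y-x)$.

\paragraph{The learner fails.}
Fix a learner, and let $A_i$ be the event that its output $q$ has $\tv(q,q_i)\ge(1-\xi)(y-x)$. By the first item of Lemma~\ref{lem:hide}, some $i$ has $r_i^m(A_i)>1/3$. If $M'=0$, then $r_i=q_i$ and $q_i^m(A_i)>1/3\ge\delta$. Otherwise $M\ge\sqrt L$ is large, and Lemma~\ref{lem:transfer} gives $q_i^m(A_i)>\delta$. With~\eqref{eq:dropM}, we conclude that $\eps_\alpha(n,m,\delta)\ge(1-\xi)^3\,\cE(R,E)$.
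\end{proof}

\subsection{Proper Learners}

We will use the following consequence of Taylor's theorem. If $r$ and $r'$ have densities $1+f$ and $1+f'$ with respect to $\mu$, where $|f|,|f'|\le3\rho$ and $\rho\to0$, then
\begin{equation}\label{eq:taylor}
\KL(r,r')=\bigl(\tfrac12+O(\rho)\bigr)\,\Ex_\mu(f-f')^2.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:proper}]
Let $\Lambda'=\Lambda(L,M')$, so that $\Lambda'=(1-o(1))\Lambda$. Put $\rho=(1-\xi)\sqrt{\Lambda'/m}$, which tends to $0$, and
\[
(\pi,\beta)=
\begin{cases}
\bigl(1,\sqrt{L/\Lambda'}\,\bigr)&\text{if }M'\le L,\\
\bigl(4L/\Lambda',\,1/2\bigr)&\text{if }M'>L.
\end{cases}
\]
In both cases $\pi,\beta\in(0,1]$, and
\begin{equation}\label{eq:params}
\pi\beta^2=\frac L{\Lambda'},\qquad\pi(1-\beta)^2+\frac{1-\pi}2=\frac{M'}{\Lambda'}.
\end{equation}

\paragraph{The class.}
Let $N=\lfloor n/2\rfloor$. The domain consists of the pairs $(\sigma,\omega)\in\{-1,0,1\}\times\{-1,1\}^N$. Under $\mu$, the label $\sigma$ takes each of the values $\pm1$ with probability $\pi/2$, and $\omega$ is uniform and independent of $\sigma$. For a {\em group} $c\in\{-1,1\}$ and an index $i\in[N]$, define
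\begin{align*}
q_{c,i}/\mu&=1+2\rho\,\omega_i\cdot1[\sigma=c]+c\rho\,\omega_1\cdot1[\sigma=0],\\
r_{c,i}/\mu&=1+2\beta\rho\,\omega_i\cdot1[\sigma=c].
\end{align*}
The class $\Q$ consists of the $q_{c,i}$. The densities of $q_{1,i}$ and $q_{-1,j}$ differ by exactly $2\rho$ at every point. Hence a proper learner that outputs a member of the wrong group has error $\rho$.

\paragraph{The learner fails.}
By~\eqref{eq:taylor} and~\eqref{eq:params}, for large $n$ and small $\rho$,
\begin{align*}
m\cdot\KL(r_{c,i},\mu)&=(1+O(\rho))\,m\rho^2\,\pi\beta^2\le(1-\xi)\ln N,\\
m\cdot\KL(r_{c,i},q_{c,i})&=(1+O(\rho))\,m\rho^2\Bigl(\pi(1-\beta)^2+\frac{1-\pi}2\Bigr)\le(1-\xi)M'.
\end{align*}
All the relevant density ratios are at most $B=2$. For a fixed $c$, conditioned on $\sigma$, the ratios $r_{c,i}/\mu$ are independent with mean $1$. By the second item of Lemma~\ref{lem:hide}, both mixtures $\frac1N\sum_ir_{c,i}^m$ are within $o(1)$ of $\mu^m$, and hence of each other. So for some $(c,i)$, the learner picks the wrong group with probability at least $1/2-o(1)>1/3$ under $r_{c,i}^m$.

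The same event has probability more than $\delta$ under $q_{c,i}^m$. Indeed, if $M'=0$ then $r_{c,i}=q_{c,i}$, and otherwise Lemma~\ref{lem:transfer} applies. Thus $\eps_\alpha^\prop(n,m,\delta)\ge\rho$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:avg}]
Let $\mu$ be uniform on $[-1,1]^n$, let $\rho=(1-\xi)\sqrt{2L/(3m)}$, and let $q_i/\mu=1+3\rho\,\omega_i$. Since $\Ex|\omega_i-\omega_j|=2/3$ for $i\ne j$, distinct hypotheses are at distance $\rho$. By~\eqref{eq:taylor},
\[
m\cdot\KL(q_i,\mu)=\bigl(\tfrac32+O(\rho)\bigr)m\rho^2\le(1-\xi)L.
\]
By Lemma~\ref{lem:hide} with $K=1$, for some target $q_i$ the learner outputs another hypothesis with probability $1-o(1)$. Its expected error is then $(1-o(1))\rho$.
\end{proof}

\subsection{Yatracos's Estimator}

Let $\hat p$ be the empirical distribution. Yatracos's estimator returns a $q\in\Q$ that minimizes $\max_F|q(F)-\hat p(F)|$, where $F$ ranges over the sets $\{x:q_i(x)>q_j(x)\}$.

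\begin{proposition}\label{prop:yatracos}
If $n$ is large in terms of $\xi$, and $m$ is large in terms of $n$ and $\xi$, then there are a class $\Q$ of size at most $n$ and a target $p\in\Q$ on which Yatracos's estimator has error at least $(1-\xi)\sqrt{2L/m}$ with probability at least $1-\xi$.
\end{proposition}

\begin{proof}
Let $N=\lfloor(n-1)/2\rfloor$, and let $p$ be uniform on $\{-1,1\}^N$. Choose distinct numbers $\rho_1,\ldots,\rho_N$ between $(1-\xi)\sqrt{2L/m}$ and $(1-\xi/2)\sqrt{2L/m}$. Let $\Q$ consist of $p$ and the distributions $(1\pm2\rho_j\omega_j)\,p$, which are at distance $\rho_j$ from $p$.

Because the $\rho_j$ are distinct, the nonempty sets $F$ are exactly the half-cubes $\{\omega_j=\pm1\}$. So the estimator minimizes the $\ell_\infty$ distance between the empirical mean $\hat\omega$ and the mean of $q$, which is $0$ or $\pm2\rho_je_j$. As $m\to\infty$, the vector $\sqrt m\,\hat\omega$ converges to a standard Gaussian. Hence, with probability at least $1-\xi$, the maximum of $|\hat\omega_j|$ is attained at a unique $j$ and exceeds $(1-\xi/2)\sqrt{2L/m}\ge\rho_j$. One of the vectors $\pm2\rho_je_j$ is then strictly closer to $\hat\omega$ than $0$ is, and the output is not $p$.
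\end{proof}

\section{A Matching Improper Learner}

We now prove the upper bound in Theorem~\ref{thm:improper}. Fix $\eps>\cE(L/m,M/m)$. We construct a learner such that for every $p$ and every fixed $i$, with probability at least $1-\delta$,
\begin{equation}\label{eq:one}
\tv(q,q_i)\le\tv(p,q_i)+\eps.
\end{equation}
As observed in~\cite{BBEKM21}, the case $i=i^\star$ and the triangle inequality give $\tv(p,q)\le2\opt+\eps$.

\paragraph{Reduction to a finite domain.}
Let $\bar q=\frac1n\sum_iq_i$ and $\zeta>0$. The densities $q_i/\bar q$ lie in $[0,n]$. So $\X$ has a finite partition into cells of positive $\bar q$-measure, on each of which these densities vary by at most $\zeta$ outside a null set. Lift a distribution $\nu$ on the cells to $\sum_C\nu(C)\,\bar q(\cdot\mid C)$. Lifting preserves distances, projecting to the cells does not increase them, and each $q_i$ is within $\zeta$ of the lift of its projection. Hence~\eqref{eq:one} for the projected problem implies~\eqref{eq:one} for the original one with $\eps+\zeta$. Since $\zeta$ is arbitrary and the assumption on $\eps$ is strict, we may assume that $\X$ is finite.

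\subsection{Linearizing the Threshold}

The concave nondecreasing function $\cE$ has a supporting plane at $(L/m,M/m)$, with nonnegative slopes. Increasing the slopes slightly, we get $a,b>0$ and a number $\gamma$ such that
\[
\cE(R,E)\le\gamma+aR+bE\quad\text{for all }R,E\ge0,\qquad\text{and}\qquad\gamma+\frac{aL+bM}m<\eps.
\]
Choose $\xi\in(0,1)$ so small that
\begin{equation}\label{eq:slack}
\gamma+\frac{aL+bM}m+a\ln\frac1{1-\xi}\le\eps.
\end{equation}
Let $s=b/(a+b)$, and define the affinity $A(\mu,\theta)=\sum_x\mu(x)^{1-s}\theta(x)^s$.

\begin{claim}\label{cl:affinity}
If $\mu,\theta\in\Delta(\X)$ have full support, then $\tv(\mu,\theta)\le\gamma-(a+b)\ln A(\mu,\theta)$.
\end{claim}

\begin{proof}
Let $\nu=\mu^{1-s}\theta^s/A(\mu,\theta)$ and $F=\{x:\theta(x)>\mu(x)\}$. Use the triple $(x,y,z)=(\mu(F),\theta(F),\nu(F))$ in~\eqref{eq:E}. By the data processing inequality,
\[
\tv(\mu,\theta)\le\cE\bigl(\KL(\nu,\mu),\KL(\nu,\theta)\bigr)\le\gamma+a\,\KL(\nu,\mu)+b\,\KL(\nu,\theta).
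\]
The last two terms add up to $(a+b)\,\Ex_\nu\ln\frac{\nu}{\mu^{1-s}\theta^s}=-(a+b)\ln A(\mu,\theta)$.
\end{proof}

\subsection{The Learner}

Let $\Delta^\xi$ be the set of mixtures $(1-\xi)\nu+\xi\cdot\mathrm{Unif}(\X)$ with $\nu\in\Delta(\X)$. The learner is described in Figure~\ref{fig:improper}. Its objective is continuous on a compact set, so a minimizer exists.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf The Improper Learner}\end{center}
\begin{enumerate}
\item Set $W_i=1$ for all $i\in[n]$.
\item For $t=1,\ldots,m$:
\begin{enumerate}
\item Let $h_i=W_i/\sum_jW_j$. Find $\mu\in\Delta^\xi$ and $\theta_1,\ldots,\theta_n\in\Delta(\X)$ that minimize
\[
\sum_ih_i\Bigl(\tv(\theta_i,q_i)-(a+b)\ln A(\mu,\theta_i)\Bigr).
\]
\item Set $\mu_t=\mu$, and multiply each $W_i$ by $U_i(X_t)$, where $U_i=\dfrac{(\theta_i/\mu)^s}{A(\mu,\theta_i)}$.
\end{enumerate}
\item Output $q=\frac1m\sum_t\mu_t$.
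\end{enumerate}
\end{tcolorbox}
\caption{A $2$-approximation at the threshold of Theorem~\ref{thm:improper}.}
\label{fig:improper}
\end{figure}

\begin{lemma}\label{lem:round}
Consider a round in which all $h_i$ are positive. Then every $\theta_i$ has full support, so the weights stay positive. Moreover, with $V_i=(\theta_i/\mu)^{s-1}/A(\mu,\theta_i)$, the following hold for all $x\in\X$, $i\in[n]$, and $p\in\Delta(\X)$:
\begin{enumerate}
\item $\sum_jh_jU_j(x)\le1/(1-\xi)$.
\item $b\ln\Ex_pV_i\le\tv(p,q_i)-\tv(\theta_i,q_i)$.
\item $\tv(\mu,\theta_i)\le\gamma+a\ln U_i(x)+b\ln V_i(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $1_x$ be the point mass at $x$. Suppose that $\theta_i(x)=0$, and replace $\theta_i$ by $(1-\tau)\theta_i+\tau1_x$. The distance to $q_i$ grows by at most $\tau$, while the affinity becomes $(1-\tau)^sA(\mu,\theta_i)+\mu(x)^{1-s}\tau^s$. Since $s<1$ and $\mu(x)>0$, a small $\tau>0$ lowers the objective, a contradiction.

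The affinities are therefore differentiable at the minimizer. The gradient of $\ln A(\mu,\theta_i)$ is $(1-s)U_i$ with respect to $\mu$ and $sV_i$ with respect to $\theta_i$. Also $\Ex_\mu U_i=\Ex_{\theta_i}V_i=1$.

Moving $\mu$ toward $\mu'=(1-\xi)1_x+\xi\cdot\mathrm{Unif}(\X)$ cannot lower the objective, so $\sum_jh_j(\Ex_{\mu'}U_j-1)\le0$. Since the $U_j$ are positive, the first item follows.

Next, move $\theta_i$ toward $p$. By convexity, the one-sided derivative of $\tv(\theta_i,q_i)$ in this direction is at most $\tv(p,q_i)-\tv(\theta_i,q_i)$. Since $(a+b)s=b$, minimality gives
\[
0\le\tv(p,q_i)-\tv(\theta_i,q_i)-b\,(\Ex_pV_i-1).
\]
The second item follows from $\ln v\le v-1$.

Finally, $as+b(s-1)=0$, so $a\ln U_i(x)+b\ln V_i(x)=-(a+b)\ln A(\mu,\theta_i)$ for every $x$. The third item is now Claim~\ref{cl:affinity}.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:improper}}

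Fix $p$ and $i$. Write $\theta^{(t)},U^{(t)},V^{(t)}$ for $\theta_i,U_i,V_i$ in round $t$, and note that they depend only on $X_1,\ldots,X_{t-1}$. By the first item of Lemma~\ref{lem:round}, the final total weight is at most $n(1-\xi)^{-m}$. So for every sample,
\begin{equation}\label{eq:U}
\sum_t\ln U^{(t)}(X_t)\le L+m\ln\frac1{1-\xi}.
\end{equation}
By the second item, the product
\[
\prod_tV^{(t)}(X_t)\exp\Bigl(\frac{\tv(\theta^{(t)},q_i)-\tv(p,q_i)}b\Bigr)
\]
has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:V}
\sum_t\Bigl(b\ln V^{(t)}(X_t)+\tv(\theta^{(t)},q_i)\Bigr)\le m\cdot\tv(p,q_i)+bM.
\end{equation}
On this event,
\begin{align*}
\tv(q,q_i)&\le\frac1m\sum_t\Bigl(\tv(\mu_t,\theta^{(t)})+\tv(\theta^{(t)},q_i)\Bigr)\\
&\le\gamma+\frac1m\sum_t\Bigl(a\ln U^{(t)}(X_t)+b\ln V^{(t)}(X_t)+\tv(\theta^{(t)},q_i)\Bigr)\\
&\le\tv(p,q_i)+\eps.
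\end{align*}
The first step uses convexity and the triangle inequality, the second uses the third item of the lemma, and the last uses \eqref{eq:slack}, \eqref{eq:U}, and~\eqref{eq:V}. This proves~\eqref{eq:one}. \qed

\section{Matching Proper Learners}

Let $d_{ij}=\tv(q_i,q_j)$ and $g_{ij}(x)=\operatorname{sign}(q_i(x)-q_j(x))$. Then
\begin{equation}\label{eq:g}
g_{ij}=-g_{ji},\qquad\Ex_{q_i}g_{ij}-\Ex_{q_j}g_{ij}=2d_{ij}.
\end{equation}
The learners in this section see a sample $x$ only through the matrix $g(x)$. This matrix takes finitely many values, so the domain may be arbitrary.

\subsection{An Entropy on Symmetric Pairs}

Fix parameters $\kappa\in(0,1)$ and $s\in(0,1/2]$, and let $\lambda=(1+\kappa)/2$. Let $\cS$ be the set of distributions $w$ on $[n]^2$ with $w_{ij}=w_{ji}$. For $(I,J)\sim w$, let $w_I$ be the law of $I$, and define
\begin{align*}
\cH(w)&=(1-\lambda)\,\bH(I)+\lambda\,\bH(J\mid I),\\
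\cD(w',w)&=(1-\lambda)\,\KL(w'_I,w_I)+\lambda\,\Ex_{i\sim w'_I}\KL\bigl(w'(\cdot\mid i),w(\cdot\mid i)\bigr).
\end{align*}
Note that $0\le\cH\le L$.

\begin{claim}\label{cl:pyth}
Let $G$ be the sum of $\cH$ and a linear function. Then $G$ has a unique maximizer $w$ over $\cS$. It has full support, it depends continuously on the linear function, and $G(w')\le G(w)-\cD(w',w)$ for all $w'\in\cS$.
\end{claim}

\begin{proof}
We have $\cH=(1-\lambda)\bH(I,J)+\kappa\,\bH(J\mid I)$, and conditional entropy is concave. So $G$ is continuous and strictly concave on a compact convex set, which gives uniqueness and continuous dependence. If $w$ had a zero entry, a step of length $\tau$ toward the uniform distribution would raise $\bH(I,J)$ by $\Omega(\tau\ln\frac1\tau)$ and lower the other terms by $O(\tau)$. Hence $w$ has full support.

The Bregman divergence of $-\bH$ is $\KL$. By the chain rule, the Bregman divergence of $-\cH$ is therefore $\cD$. That is, $G(w')=G(w)+\nabla G(w)\cdot(w'-w)-\cD(w',w)$. The gradient term is nonpositive because $w$ is a maximizer.
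\end{proof}

For $w\in\cS$ with full support, define the tests
\[
\phi_i^w(x)=\sum_jw(j\mid i)\,g_{ij}(x)\in[-1,1].
\]
Their outcomes will be scored by the function
\[
\psi(v)=(1-\lambda)\ln(1+sv)-\lambda\ln(1-sv),\qquad v\in[-1,1].
\]
The next lemma is the main step. It uses the symmetry of $w$ and the symmetry of $w'$, once each.

\begin{lemma}\label{lem:key}
For all $w,w'\in\cS$ such that $w$ has full support, and all $x\in\X$,
\[
\Ex_{w'}\bigl[\psi(\phi_I^w(x))\bigr]\le\cD(w',w)+\frac\lambda2\ln\frac1{1-s^2}.
\]
\end{lemma}

\begin{proof}
We omit $x$ and the superscript $w$. Recall Gibbs' inequality: $\Ex_{\nu'}\ln f\le\KL(\nu',\nu)+\ln\Ex_\nu f$ for every positive $f$.

Since $w$ is symmetric and $g$ is antisymmetric, $\Ex_w\phi_I=\Ex_wg_{IJ}=0$. Gibbs' inequality for the marginals gives
\begin{equation}\label{eq:outer}
\Ex_{w'}\ln(1+s\phi_I)\le\KL(w'_I,w_I).
\end{equation}
Now apply it to the conditional laws given $I=i$, with $f(j)=1-sg_{ij}$, and average over $i\sim w'_I$:
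\[
\Ex_{w'}\ln(1-sg_{IJ})\le\Ex_{i\sim w'_I}\KL\bigl(w'(\cdot\mid i),w(\cdot\mid i)\bigr)+\Ex_{w'}\ln(1-s\phi_I).
\]
Since $w'$ is symmetric, the left side equals $\frac12\Ex_{w'}\ln(1-s^2g_{IJ}^2)\ge\frac12\ln(1-s^2)$. Thus
\begin{equation}\label{eq:inner}
-\Ex_{w'}\ln(1-s\phi_I)\le\Ex_{i\sim w'_I}\KL\bigl(w'(\cdot\mid i),w(\cdot\mid i)\bigr)+\frac12\ln\frac1{1-s^2}.
\end{equation}
Add $1-\lambda$ times~\eqref{eq:outer} to $\lambda$ times~\eqref{eq:inner}.
\end{proof}

\subsection{The Learner}

The learner is described in Figure~\ref{fig:proper}. By Claim~\ref{cl:pyth}, the map $c\mapsto(\Ex_{q_i}\phi_i^{w(c)})_i$ is a continuous map from $[-1,1]^n$ to itself. So Brouwer's theorem provides the vector $c$ needed in each round.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf The Proper Learner}\end{center}
\begin{enumerate}
\item Set $u_{0,i}=0$ for all $i\in[n]$.
\item For $t=1,\ldots,m$:
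\begin{enumerate}
\item For $c\in[-1,1]^n$, let $w(c)$ be the maximizer over $\cS$ of
\[
G_{t,c}(w)=\Ex_w\bigl[st\,d_{IJ}-u_{t-1,I}-s\,c_I\bigr]+\cH(w).
\]
\item Choose $c$ such that $w=w(c)$ satisfies $c_i=\Ex_{q_i}\phi_i^w$ for all $i$.
\item Set $u_{t,i}=u_{t-1,i}+s\,c_i-\psi(\phi_i^w(X_t))$ for all $i$.
\end{enumerate}
\item Output $q_j$, where $j$ minimizes $u_{m,j}$.
\end{enumerate}
\end{tcolorbox}
\caption{A proper $3$-approximation at the threshold of Theorem~\ref{thm:proper}.}
\label{fig:proper}
\end{figure}

The number $u_{m,i}$ is the evidence collected against $q_i$. We show that two distant hypotheses cannot both have little evidence against them, and that the best hypothesis is unlikely to have much.

\begin{claim}\label{cl:pairs}
For every sample and all $i,j\in[n]$,
\[
sm\,d_{ij}\le\frac{u_{m,i}+u_{m,j}}2+L+\frac{m\lambda}2\ln\frac1{1-s^2}.
\]
\end{claim}

\begin{proof}
Let $\Phi_t=\max_{w'\in\cS}\bigl\{\Ex_{w'}[st\,d_{IJ}-u_{t,I}]+\cH(w')\bigr\}$, so that $\Phi_0=L$. Let $c,w$ be the choices made in round $t$. By symmetry and~\eqref{eq:g},
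\[
\Ex_wc_I=\sum_{k,l}w_{kl}\,\Ex_{q_k}g_{kl}=\frac12\sum_{k,l}w_{kl}\bigl(\Ex_{q_k}g_{kl}-\Ex_{q_l}g_{kl}\bigr)=\Ex_wd_{IJ}.
\]
Hence $G_{t,c}(w)=\Ex_w[s(t-1)d_{IJ}-u_{t-1,I}]+\cH(w)\le\Phi_{t-1}$. For every $w'\in\cS$, Claim~\ref{cl:pyth} and Lemma~\ref{lem:key} give
\[
\Ex_{w'}[st\,d_{IJ}-u_{t,I}]+\cH(w')=G_{t,c}(w')+\Ex_{w'}\psi(\phi_I^w(X_t))\le G_{t,c}(w)+\frac\lambda2\ln\frac1{1-s^2}.
\]
So $\Phi$ grows by at most $\frac\lambda2\ln\frac1{1-s^2}$ per round. To finish, bound $\Phi_m$ from below by taking $w'$ uniform on $\{(i,j),(j,i)\}$.
\end{proof}

\begin{claim}\label{cl:best}
With probability at least $1-\delta$, we have $u_{m,i^\star}\le2sm\cdot\opt+2ms^3+M/\kappa$.
\end{claim}

\begin{proof}
For $|z|\le1/2$ we have $|\ln(1+z)-z+z^2/2|\le|z|^3$. Since $2\lambda-1=\kappa$, both $\psi(v)$ and $-\frac1\kappa\ln(1-\kappa sv)$ are within $s^3$ of $sv+\kappa s^2v^2/2$ for $v\in[-1,1]$. Therefore
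\[
e^{-\kappa\psi(v)}\le e^{2\kappa s^3}(1-\kappa sv).
\]
Condition on $X_1,\ldots,X_{t-1}$, which determine $c$ and $\phi=\phi^w_{i^\star}$ in round $t$. Then
\[
\Ex\,e^{\kappa(u_{t,i^\star}-u_{t-1,i^\star})}\le e^{\kappa sc_{i^\star}+2\kappa s^3}\bigl(1-\kappa s\,\Ex_p\phi\bigr)\le e^{\kappa(2s\cdot\opt+2s^3)},
\]
because $c_{i^\star}-\Ex_p\phi=\Ex_{q_{i^\star}}\phi-\Ex_p\phi\le2\opt$. Multiply over the rounds and apply Markov's inequality.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:proper}}

We may assume that $m\ge16\Lambda$, since otherwise the claimed bound exceeds $1$. The output $q_j$ satisfies $u_{m,j}\le u_{m,i^\star}$. Combine Claims~\ref{cl:pairs} and~\ref{cl:best}, and use $\ln\frac1{1-s^2}\le s^2+s^4$. With probability at least $1-\delta$,
\begin{equation}\label{eq:final}
\tv(p,q_j)\le\opt+d_{i^\star j}\le3\opt+\frac{L+M/\kappa}{sm}+\frac{(1+\kappa)s}4+3s^2.
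\end{equation}
Take
\[
\kappa=\min\bigl\{1,\sqrt{M/L}\bigr\},\qquad s=\frac2{1+\kappa}\sqrt{\frac\Lambda m}\le\frac12.
\]
If this gives $\kappa=1$, keep $s$ fixed and let $\kappa\uparrow1$ in~\eqref{eq:final}, which is allowed because $\eps_\alpha^\prop$ is an infimum. In both regimes $(1+\kappa)(L+M/\kappa)=\Lambda$. So each of the two fractions in~\eqref{eq:final} equals $\frac12\sqrt{\Lambda/m}$, and $3s^2\le12\Lambda/m$. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:avg}}

For the expected error it is enough to compare all hypotheses with a common random rival. Let $s=\sqrt{6L/m}$, and let $\tau_{ij}=\frac12(\Ex_{q_i}g_{ij}+\Ex_{q_j}g_{ij})$, which is antisymmetric. Start with $y_{0,i}=0$. In round $t$, use Brouwer's theorem to choose $h=h_t\in\Delta_n$ with
\[
h_i=\frac{e^{s(y_{t-1,i}-c_i)}}{Z},\qquad\text{where}\quad c_i=\sum_jh_j\tau_{ij}\quad\text{and}\quad Z=\sum_ke^{s(y_{t-1,k}-c_k)}.
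\]
Then set $y_{t,i}=y_{t-1,i}+\phi_i-c_i$, where $\phi_i=\sum_jh_jg_{ij}(X_t)$. At the end, output $q_J$ for $J\sim\frac1m\sum_th_t$.

Let $W_t=\sum_ie^{sy_{t,i}}$. Since $\sum_ih_ic_i=0$, Jensen's inequality gives $W_{t-1}=Z\sum_ih_ie^{sc_i}\ge Z$. Next, group the indices by the value of $q_i(X_t)$. In increasing order of this value, assign to the groups consecutive subintervals of $[-1,1]$, each of length twice the $h$-weight of its group. Then $\phi_i$ is the midpoint of the interval assigned to the group of $i$. By Jensen's inequality on each interval,
\[
W_t=Z\sum_ih_ie^{s\phi_i}\le Z\cdot\frac12\int_{-1}^1e^{sv}\,dv=Z\,\frac{\sinh s}s\le W_{t-1}\,e^{s^2/6}.
\]
Hence $y_{m,i^\star}\le L/s+ms/6=\sqrt{2mL/3}$ for every sample.

On the other hand, \eqref{eq:g} gives $\Ex_pg_{i^\star j}-\tau_{i^\star j}\ge d_{i^\star j}-2\opt$ for every $j$. Since $h_t$ is independent of $X_t$, it follows that $\Ex\,y_{m,i^\star}\ge m\,(\Ex\,d_{i^\star J}-2\opt)$. Therefore
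\[
\Ex\,\tv(p,q_J)\le\opt+\Ex\,d_{i^\star J}\le3\opt+\sqrt{\frac{2L}{3m}},
\]
as required. \qed

\end{document}
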